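# Sharp dimension thresholds for finiteness of solution sets in the semidefinite linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard linear complementarity problem has finitely many solutions for every right-hand side exactly when its matrix is nondegenerate. Gowda and Song showed that this equivalence can fail for the semidefinite problem SDLCP$(L,Q)$ and asked when finiteness holds for every $Q$. For three classes of transformations on $n\times n$ symmetric matrices, we find exactly the orders $n$ in which the equivalence holds for almost every member of the class. For $L(X)=\sum_{i=1}^r\pm B_iXB_i^T$ with $r\ge2$ and fixed signs, these are $n\le r+1$. If the $B_i$ are required to be symmetric, they are $n\le r$. For composites of $k$ stable Lyapunov, or $k$ stable Stein, transformations, they are $n\le2^k+1$. In every larger order, a nonempty open subset of the class consists of nondegenerate transformations that have a continuum of solutions for some $Q$. We also disprove the finiteness criterion that Gowda and Song suggested for Lyapunov transformations of symmetric matrices, and give the correct one for matrices of order three with simple eigenvalues.

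## 1. Introduction

Write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, and $X\succeq0$ when $X\in\mathcal S^n$ is positive semidefinite. A linear transformation $L:\mathcal S^n\to\mathcal S^n$ and a matrix $Q\in\mathcal S^n$ define the semidefinite linear complementarity problem SDLCP$(L,Q)$:

$$\text{Find } X\succeq0 \text{ such that } Y:=L(X)+Q\succeq0 \text{ and } XY=0. \tag{1}$$

We say that $L$ has the *F-property* if (1) has finitely many solutions for every $Q$.

In the standard LCP, the corresponding property is equivalent to nondegeneracy of the matrix [8], [1]. Gowda and Song [4] called $L$ *nondegenerate* if $XL(X)=0$ implies $X=0$. They proved that the F-property is equivalent to nondegeneracy together with a "locally-star-like" condition on all solutions for all $Q$, and they observed that it is unclear how to verify this condition. Malik and Mohan [7] later studied finiteness over general closed convex cones.

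The example $L=-I$ in [4] shows that nondegeneracy alone is not enough. That example has a continuous group of symmetries, so one might expect the LCP equivalence to hold apart from such coincidences. We show that this expectation is right up to a definite order, determined by the structure of $L$, and wrong in all higher orders. Throughout, "almost every" refers to $L$ only. The matrix $Q$ is arbitrary and may be chosen after $L$.

In the first part of the paper we consider transformations

$$L(X)=\sum_{i=1}^r\varepsilon_iB_iXB_i^T,\qquad \varepsilon_i=\pm1. \tag{2}$$

Every linear transformation on $\mathcal S^n$ has this form for some $r$. The Lyapunov and Stein transformations

$$L_A(X)=AX+XA^T,\qquad S_A(X)=X-AXA^T,$$

studied in [3] and [2], have it with $r=2$. For fixed $r\ge2$ and fixed signs, we prove that nondegeneracy and the F-property are equivalent for almost every $(B_1,\dots,B_r)$ if and only if $n\le r+1$. For symmetric $B_i$ the threshold is $n\le r$. In that case (1) describes the stationary points of a quadratic function on the semidefinite cone.

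In the second part we consider the composites

$$L_{A_1}\circ\cdots\circ L_{A_k}\qquad\text{and}\qquad S_{A_1}\circ\cdots\circ S_{A_k}, \tag{3}$$

which arise in the simultaneous stability problem [9]. It was proved in [4] that (1) is solvable for every $Q$ when the factors are positive stable, respectively Schur stable. We show that almost every such composite has the F-property if and only if $n\le2^k+1$.

The case $k=1$ answers a question in [4] negatively: for each $n\ge4$, the F-property of $L_A$ fails on a nonempty open set of positive stable matrices $A$. The final section treats the criterion proposed in [4] for symmetric $A$.

Our method is to study the equation $XY=0$ over $\mathbb C$, as Nie, Ranestad, and Sturmfels [10] did for semidefinite programs with generic data. A complex curve of solutions is unbounded, and its directions at infinity satisfy an equation that does not involve $Q$. This is what lets us treat all $Q$ at once.

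## 2. Preliminaries

We denote the solution set of (1) by SOL$(L,Q)$ and the spectrum of $A$ by $\sigma(A)$. A matrix is *positive stable* if its eigenvalues have positive real parts, and *Schur stable* if they lie in the open unit disk.

Transformations are extended linearly to complex symmetric matrices. Transposes and orthogonal complements refer to the bilinear form $x^Ty$, without conjugation. The imaginary unit is $\mathbf i$. The complex symmetric matrices of rank $\rho$ form a manifold of dimension

$$d(\rho)=n\rho-\rho(\rho-1)/2.$$

**Definition 1.** A *degenerate direction* of $L$ is a complex symmetric $X\ne0$ with $XL(X)=0$. We say that $L$

(a) is *complex nondegenerate* if it has no degenerate direction;

(b) has the *G-property* if $\operatorname{rank}L(X)=n-1$ for every degenerate direction $X$.

Thus $L$ is nondegenerate when it has no real degenerate direction. This is an open condition, and it is necessary for the F-property [4, Theorem 7]. The transformations violating (a), and those violating (b), form algebraic sets, since each is defined by the solvability of homogeneous equations in $X$.

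It is convenient to allow representations

$$L(X)=\sum_{i,j=1}^rc_{ij}B_iXB_j^T, \tag{4}$$

where $C=(c_{ij})$ is real, symmetric, and nonsingular. For $v\in\mathbb C^n$ and $t\in\mathbb C^r$, put

$$q(v)=(v^TB_1v,\dots,v^TB_rv)^T,\qquad M(t)=\sum_i(Ct)_iB_i.$$

Then

$$L(vv^T)\,v=M(q(v))\,v. \tag{5}$$

In particular, if $v\neq0$ and $q(v)=0$, then $vv^T$ is a degenerate direction. We call a matrix $M$ *symmetric on* a subspace $E$ if $x^TMy=y^TMx$ for all $x,y\in E$.

A statement holds for *generic* parameters if it holds outside a proper algebraic subset of the complex parameter space. It then holds on an open dense set of real parameters whose complement has measure zero. We use standard facts on constructible sets, dimensions of fibers, and generic smoothness [5], [6]. In particular, a constructible subset of $\mathbb C^D$ either lies in a proper algebraic subset or is dense in the Euclidean topology.

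We will use the following count twice. Consider a family, of dimension $f$, of configurations, each consisting of a matrix $X\ne0$ and some auxiliary data. Suppose that a constructible condition, invariant under scaling of $X$, holds for each configuration on a set of parameters of codimension at least $c$. We call $f-c$ the *excess*. If the excess is at most zero, then a generic parameter satisfies the condition for no configuration in the family. Indeed, the incidence set has dimension at most that of the parameter space, while its nonempty fibers over that space have positive dimension.

## 3. Degenerate directions and curves of solutions

**Proposition 2.** *If $L$ is complex nondegenerate, then SDLCP$(L,Q)$ has at most $2^{n(n+1)/2}$ solutions for every $Q$.*

*Proof.* Consider the complex algebraic set defined by $X(L(X)+Q)=0$. If it contained a sequence with $\|X_\nu\|\to\infty$, every limit point of $X_\nu/\|X_\nu\|$ would be a degenerate direction. The set is therefore bounded, and hence finite. It is defined by quadratic equations in $n(n+1)/2$ variables, so Bézout's inequality gives the bound. ∎

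When $n>r$, the equations $q(v)=0$ have a nonzero complex solution, and Proposition 2 cannot apply. The next result replaces it in the first such order.

**Proposition 3.** *Let $L$ be a real transformation (4) with $n=r+1$ that has the G-property. If SOL$(L,Q)$ is infinite, then there is $t\in\mathbb R^r$ such that infinitely many solutions have the form $vv^T$, with*

$$v\in\mathbb R^n,\qquad q(v)=t,\qquad (M(t)+Q)v=0.$$

*Proof.* The solution set is semialgebraic, so it contains a semialgebraic arc. Some irreducible component $\mathcal C$ of the complex Zariski closure of this arc is a curve containing infinitely many solutions. The equation $X(L(X)+Q)=0$ holds on $\mathcal C$, and $\mathcal C$ is unbounded.

Take any sequence $X_\nu\in\mathcal C$ tending to infinity. Pass to a subsequence along which $X_\nu/\|X_\nu\|$ converges to a degenerate direction $X_\infty$. Since $L(X_\infty)$ has rank $n-1$, the matrix $L(X_\nu)+Q$ has rank at least $n-1$ for large $\nu$. Thus $X_\nu$ has rank one. By irreducibility, every matrix on $\mathcal C$ has rank at most one.

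Write $X_\nu=v_\nu v_\nu^T$ and assume $u_\nu:=v_\nu/\|v_\nu\|\to u$. Since $L(uu^T)$ has rank $r$, the vectors $B_1u,\dots,B_ru$ are independent. By (5),

$$\sum_i(Cq(v_\nu))_i\,B_iu_\nu=-Qu_\nu,$$

so $q(v_\nu)$ is bounded. The initial sequence was arbitrary. Hence the linear functions $\operatorname{trace}(B_iX)$ are bounded on $\mathcal C$, and therefore constant. Let $t$ be the vector of their values and apply (5) to the solutions on $\mathcal C$. ∎

We turn to the construction of infinite solution sets. For real $B_i$ and $u\in\mathbb C^n$, put

$$h_i(u)=\bar u^TB_iu,\qquad \varphi(u)=h(u)^TCh(u).$$

The following result identifies the mechanism behind Example 1 of [4].

**Proposition 4.** *Suppose that $u$ and $\bar u$ are independent, $q(u)=0$, and $\varphi(u)$ is real and negative. Then, for some $Q$, SOL$(L,Q)$ contains a closed curve of rank-one matrices.*

*Proof.* Write $h=h(u)$. Let $E$ be the real plane containing the vectors

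$$v_\theta=e^{\mathbf i\theta}u+e^{-\mathbf i\theta}\bar u.$$

For every $\theta$ we have $q(v_\theta)=h+\bar h=:t$. The number

$$\bar u^TM(t)u=\varphi(u)+h^TC\bar h$$

is real, so it equals its conjugate $u^TM(t)\bar u$. Thus $M(t)$ is symmetric on $E$, and there is $Q_0\in\mathcal S^n$ with $Q_0v=-M(t)v$ for all $v\in E$.

Let $\Pi$ be the orthogonal projection onto $E^\perp$, and put

$$Q=Q_0+\lambda\Pi,\qquad Y_\theta=L(v_\theta v_\theta^T)+Q.$$

By (5), $Y_\theta v_\theta=0$. For $w=v_{\theta+\pi/2}$ we have $w^TB_iv_\theta=\mathbf i(\bar h_i-h_i)$, and so

$$w^TY_\theta w=-(h-\bar h)^TC(h-\bar h)-(h+\bar h)^TC(h+\bar h)=-4\varphi(u)>0.$$

For large $\lambda$, uniformly in $\theta$, the form $Y_\theta$ is therefore positive definite on $\mathbb Rw+E^\perp$. This subspace is complementary to $\mathbb Rv_\theta$. Hence $Y_\theta\succeq0$, and every $v_\theta v_\theta^T$ is a solution. ∎

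We call $u$ a *regular witness* if it satisfies the hypotheses of Proposition 4 and the real differential of

$$(q,\operatorname{Im}\varphi):\mathbb C^n\to\mathbb C^r\times\mathbb R$$

is surjective at $u$. By the implicit function theorem, the real tuples $(B_i)$ that have a regular witness form an open set.

## 4. Nondegeneracy and finiteness for transformations with $r$ terms

In this section $r\ge2$ and the signs in (2) are fixed. We begin with symmetric coefficients.

**Theorem 5.** *Consider (2) with $B_1,\dots,B_r\in\mathcal S^n$.*

(a) *If $n\le r$, then for generic coefficients $L$ is complex nondegenerate and has the F-property.*

(b) *If $n\ge r+1$, there is a nonempty open set of coefficients for which $L$ is nondegenerate and some SOL$(L,Q)$ contains a manifold of dimension $n-r$.*

*Proof.* Let $X$ range over the complex symmetric matrices of a fixed positive rank, and put

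$$f(B,X)=\operatorname{trace}(XL(X))=\sum_i\varepsilon_i\operatorname{trace}(B_iXB_iX).$$

On the open set where some $XB_iX\ne0$, the differential of $f$ in $B$ is nonzero. By generic smoothness, for generic $B$ the differential in $X$ is nonzero at every zero of $f(B,\cdot)$ in this open set.

Since $L$ is self-adjoint, that differential is $H\mapsto2\operatorname{trace}(L(X)H)$, with $H$ in the tangent space $\{GX+XG^T\}$. Both it and $f$ vanish at a degenerate direction. Thus, for generic $B$, every degenerate direction satisfies $XB_iX=0$ for all $i$, and so $q$ vanishes on its range.

If $n\le r$, generic quadratic forms $q_1,\dots,q_r$ have no common nonzero complex zero. This proves (a).

For (b), take

$$B_1=\operatorname{diag}(1,-2\varepsilon_1I_{n-1}),\qquad B_2=e_1e_2^T+e_2e_1^T+\operatorname{diag}(0,4I_{n-1}),$$

and $B_i=e_1e_i^T+e_ie_1^T$ for $i\ge3$. Then $B_ie_1=e_i$, the matrix $B_1+B_2$ is positive definite, and

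$$L(e_1e_1^T)-M(q(e_1))=\operatorname{diag}(0,\,2+\varepsilon_2,\dots,2+\varepsilon_r,\,2,\dots,2).$$

For any nearby symmetric tuple, put $t=q(e_1)$ and $Q=-M(t)$. The real vectors $v$ near $e_1$ with $q(v)=t$ form a manifold of dimension $n-r$. For each of them, $L(vv^T)+Q$ annihilates $v$ and has $n-1$ positive eigenvalues, so $vv^T$ is a solution. Since $B_1+B_2$ remains positive definite, $q$ has no nonzero real zero. By the first part of the proof, the generic tuples in this neighborhood are nondegenerate. ∎

For nonsymmetric coefficients, $-M(t)$ is no longer an admissible choice of $Q$. This raises the threshold by exactly one.

**Theorem 6.** *Consider (2) with $B_1,\dots,B_r\in\mathbb R^{n\times n}$.*

(a) *If $n\le r$, then for generic coefficients $L$ is complex nondegenerate and has the F-property.*

(b) *If $n=r+1$, then for generic coefficients the following are equivalent:*

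- *$L$ has the F-property;*
- *$L$ is nondegenerate;*
- *$q$ has no nonzero real zero.*

(c) *If $n\ge r+2$, there is a nonempty open set of coefficients for which $L$ is nondegenerate and some SOL$(L,Q)$ contains a closed curve.*

For (b) we need some preparation. Let $n=r+1$, and allow complex coefficients in (4). Call $(t,E)$ an *exceptional pair* if $0\ne t\in\mathbb C^r$, the matrix $M(t)$ is symmetric on the subspace $E\subseteq\mathbb C^n$, and

$$\{[v]\in\mathbb P(E):q(v)\in\mathbb Ct\} \tag{6}$$

is infinite. The existence of such a pair is a constructible condition on the coefficients. If $t\ne0$ in Proposition 3, then $(t,\ker(M(t)+Q))$ is exceptional, since each line contains at most two vectors with $q(v)=t$.

We examine exceptional pairs near a diagonal tuple

$$B_i^0=\operatorname{diag}(b_i(1),\dots,b_i(n))$$

for which all $r\times r$ minors of $(b_i(p))$ are nonzero. The kernel of this matrix is spanned by a vector $\omega$ with no zero entry. For $t\ne0$, choose $y\in\mathbb C^n$ such that

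$$\sum_pb_i(p)\,\omega_p\,y_p=t_i\qquad(1\le i\le r). \tag{7}$$

The vector $y$ is nonconstant and is determined up to an additive constant. Its level sets form a partition $\pi(t)$ of $\{1,\dots,n\}$ into $m\ge2$ classes. The points $[t]$ with a given partition form a projective family of dimension $m-2$.

A *frame* for a partition consists of vectors $w_1,\dots,w_m$, where $w_\alpha$ has entries $\pm\sqrt{\omega_p}$ on the $\alpha$th class and zeros elsewhere. There are only finitely many frames.

**Lemma 7.** *Let $B^\nu\to B^0$, and let $(t^\nu,E^\nu)$ be exceptional pairs for $B^\nu$, with $t^\nu\to t\ne0$ and $E^\nu\to E$ in a Grassmannian. Suppose that, for some numbers $\delta_\nu\neq0$ and every $s\in\mathbb C^r$,*

$$\big(M^\nu(s)-M^\nu(s)^T\big)/\delta_\nu\to N(s).$$

*Then $E$ contains a frame for $\pi(t)$, and this frame satisfies*

$$w_\alpha^TN(t)w_\beta=0\qquad(\alpha<\beta). \tag{8}$$

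*Proof.* An infinite projective algebraic set meets every hyperplane. By compactness, the set (6) formed from $B^0$, $t$, and $E$ also meets every hyperplane. It therefore contains an irreducible curve.

On this curve, $v_p^2=\omega_p(\xi+\eta y_p)$, where the ratio $\xi:\eta$ is nonconstant. Within a class of $\pi(t)$, the numbers $v_p/\sqrt{\omega_p}$ agree up to signs, and the signs are constant by irreducibility. Thus, for some frame,

$$v=\sum_\alpha f_\alpha w_\alpha,\qquad f_\alpha^2=\xi+\eta y_\alpha,$$

where $y_\alpha$ is the value of $y$ on the $\alpha$th class. With $\eta=1$, the $f_\alpha$ are square roots with distinct branch points, so they are linearly independent functions of $\xi$. Hence the curve spans the same subspace as the frame, and the frame lies in $E$.

Finally, $M^\nu(t^\nu)-M^\nu(t^\nu)^T$ vanishes as a bilinear form on $E^\nu$. Dividing by $\delta_\nu$ and taking limits gives (8). ∎

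*Proof of Theorem 6.* **Degenerate directions.** Fix a complex symmetric $X$ of rank $\rho$, and write $X=VV^T$ with $V$ of size $n\times\rho$. Then

$$L(X)=GG^T,\qquad G=(\sqrt{\varepsilon_1}B_1V,\dots,\sqrt{\varepsilon_r}B_rV).$$

The map from coefficients to $n\times r\rho$ matrices $G$ is linear and onto. After an invertible row operation, $G$ consists of $G_1=V^TG$ and a block $G_2$ with $n-\rho$ rows. The equation $XL(X)=0$ becomes

$$G_1G_1^T=0,\qquad G_1G_2^T=0.$$

Suppose $G_1$ has rank $s=\rho-x$. The rank condition has codimension $x(r\rho-s)$. Isotropy of the row space adds $s(s+1)/2$, and the condition on $G_2$ adds $s(n-\rho)$. Subtracting these from $d(\rho)$ gives the excess

$$x\left(n-(r-1)\rho-\frac{3x-1}{2}\right). \tag{9}$$

If $n\le r$, this is never positive, and (a) follows.

If $n=r+1$, it is positive only for $\rho=x=1$, when it equals one. Then $G_1=0$ and $G_2$ is square. Singularity of $G_2$ is one further condition, so $L$ has the G-property for generic coefficients.

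For arbitrary $n$, positive excess requires $x\ge1$. Thus, for generic coefficients, the range of every degenerate direction $X$ contains a vector $v\ne0$ with $v^TB_iX=0$ for all $i$. If $X$ and the coefficients are real, $v$ can be taken real, and $q(v)=0$. Together with (5), this shows that a generic real $L$ is nondegenerate exactly when $q$ has no nonzero real zero.

**The order $n=r+1$.** By Proposition 3, it remains to show that generic coefficients have no exceptional pair.

Choose skew-symmetric matrices $K_i$ and put $N(t)=2\sum_i\varepsilon_it_iK_i$. For a fixed frame and a fixed $t\ne0$, the equations (8) are $m(m-1)/2$ independent linear conditions on $(K_i)$. Since $m(m-1)/2>m-2$, we can choose $(K_i)$ so that (8) holds for no $t\ne0$ and no frame for $\pi(t)$.

If the tuples with exceptional pairs did not lie in a proper algebraic set, they would be dense. We could then find such tuples of the form

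$$B_i^\nu=B_i^0+\delta_\nu K_i+o(\delta_\nu),\qquad \delta_\nu\to0.$$

After normalizing $t^\nu$ and passing to a subsequence, we would contradict Lemma 7. This proves (b).

**The orders $n\ge r+2$.** Put $u=e_1+\mathbf ie_2$ and $z=e_3+\mathbf ie_4$. Take $B_1=I$. Fix the first two columns of the other real matrices by

$$B_2u=\kappa u,\quad \kappa^2=-2\varepsilon_2,\qquad B_iu=0\quad(i\ge3).$$

Then $q(u)=0$ and $\varphi(u)=4(\varepsilon_1-2)<0$.

The gradients $g_i=(B_i+B_i^T)u$ lie in $u^\perp=\operatorname{span}(u,e_3,\dots,e_n)$, and $g_1=2u$. The remaining columns allow us to prescribe the last $n-2$ coordinates of $g_2,\dots,g_r$ arbitrarily. Since $r\le n-2$, we can make the $g_i$ independent and orthogonal to $z$. Then $dq$ is surjective at $u$ and $dq(z)=0$.

Now add to $B_2$ a small real matrix $\Delta$ with $\Delta u=0$ and $\Delta z=\gamma u$, where $\gamma\in\mathbb C$. This preserves all the preceding properties and changes $d\varphi(z)$ by $8\varepsilon_2\kappa\gamma$. We can therefore arrange that $\operatorname{Im}d\varphi(z)\ne0$, which makes $u$ a regular witness.

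Every nearby tuple has a regular witness. The symmetric part of its first matrix is positive definite, so the generic tuples in this neighborhood are nondegenerate. Proposition 4 gives (c). ∎

## 5. The F-property of a composite transformation

For $J\subseteq[k]=\{1,\dots,k\}$, let $A_J$ be the product of the $A_j$, $j\in J$, in increasing order, with $A_\emptyset=I$. The two composites in (3) are

$$L(X)=\sum_JA_JXA_{[k]\setminus J}^T,\qquad S(X)=\sum_J(-1)^{|J|}A_JXA_J^T. \tag{10}$$

Both have the form (4) with $r=2^k$. Their $2^k$ coefficients depend on only $k$ matrices, so Theorem 6 does not apply to them. They nevertheless have the same threshold.

**Theorem 8.** *Let $k\ge1$, and let $L$ and $S$ be the composites (10).*

(a) *If $n\le2^k+1$, then for generic real $A_1,\dots,A_k$ both $L$ and $S$ have the F-property.*

(b) *If $n\ge2^k+2$, there is a nonempty open set of $k$-tuples of positive stable matrices for which $L$ is nondegenerate and some SOL$(L,Q)$ contains a closed curve. The same holds for $S$ with Schur stable matrices.*

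We need the following replacement for the count (9). It is proved in Appendix A.

**Lemma 9.** *For generic $A_1,\dots,A_k$, the Lyapunov composite $L$*

(i) *has no real degenerate direction;*

(ii) *is complex nondegenerate if $n\le2^k$;*

(iii) *has the G-property if $n=2^k+1$.*

To pass to Stein transformations, we use the identity

$$\tau^{-1}S_{I-\tau A}(X)=AX(I-\tfrac\tau2A)^T+(I-\tfrac\tau2A)XA^T. \tag{11}$$

It shows that $\tau^{-k}S_{I-\tau A_1}\circ\cdots\circ S_{I-\tau A_k}$ has the first form in (10), with coefficients $A_J+O(\tau)$. For $\tau\ne0$, these coefficients arise from those of the second form by an invertible linear substitution. Under this substitution exceptional pairs correspond, with the same subspace $E$ and, up to a scalar factor, the same matrix $M(t)$.

Complex nondegeneracy and the G-property are complements of algebraic conditions. Letting $\tau\to0$, we see that (ii) and (iii) hold for generic Stein composites as well.

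*Proof of Theorem 8(a).* For $n\le2^k$, apply Proposition 2. Let $n=2^k+1$. We claim that, for generic factors of either kind,

$$\text{every exceptional pair has } E=\mathbb C^n \text{ and } M(t)\in\mathbb CI. \tag{12}$$

Choose diagonal matrices $D_j=\operatorname{diag}(x_j(1),\dots,x_j(n))$ such that every square minor of the matrix

$$b_J(p)=\prod_{j\in J}x_j(p)$$

is nonzero. This is possible because distinct monomials are linearly independent. Consider factors

$$A_j=D_j+\delta K_j+o(\delta), \tag{13}$$

with $K_j$ skew-symmetric. Write $c_J=t_{[k]\setminus J}$, so that $M(t)=\sum_Jc_JA_J$. The limit $N(t)$ in Lemma 7 is given by

$$N(t)_{pp'}=\sum_j(K_j)_{pp'}\big(\mu_j(p,p')+\mu_j(p',p)\big),$$

where

$$\mu_j(p,p')=\sum_{J\ni j}c_J\prod_{i\in J,\,i<j}x_i(p)\prod_{i\in J,\,i>j}x_i(p').$$

Let $t^*$ be the vector with $c_\emptyset=1$ and all other $c_J=0$. Suppose $t\notin\mathbb Ct^*$, and let $j$ be the smallest index occurring in a set $J$ with $c_J\ne0$. Then $\mu_j(p,p')=\psi(p')$, where

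$$\psi=\sum_{J\ni j}c_Jb_{J\setminus\{j\}}\ne0.$$

Fix a frame for $\pi(t)$. Join two classes when the corresponding equation (8) is a nontrivial linear condition on $(K_1,\dots,K_k)$.

This graph is connected. Otherwise $\{1,\dots,n\}$ would split into two nonempty sets on which $\psi$ takes constant values $\gamma$ and $-\gamma$, respectively. One of the sets has more than $2^{k-1}$ elements. Both $\psi$ and the constants are combinations of the $2^{k-1}$ functions $b_J$ with $j\notin J$. The condition on minors would force $\psi$ to be constant, and hence zero, a contradiction.

Different equations in (8) involve disjoint sets of entries of the $K_j$. They therefore include at least $m-1$ independent conditions, while $[t]$ ranges over a family of dimension $m-2$. We can thus fix the $K_j$ so that (8) is impossible for $t\notin\mathbb Ct^*$. In particular, the linear map $N$ has a kernel of dimension at most one.

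The tuples violating (12) form a constructible set. Suppose it is dense. Choose a sequence of them of the form (13), with $\delta=\delta_\nu\to0$. In the Stein case, choose factors $I-\delta_\nu^2A_j$ with $A_j$ as in (13), and use (11). Normalize the offending pairs $(t^\nu,E^\nu)$ and pass to a convergent subsequence. By Lemma 7, the limit $t$ is a multiple of $t^*$.

All entries of the corresponding vector $y$ in (7) are distinct. If two were equal, we could subtract a constant and make both zero. The $2^k-1$ homogeneous equations in (7), those with $J\ne[k]$, would then force the remaining $2^k-1$ entries to vanish.

The frame in Lemma 7 therefore spans $\mathbb C^n$. So $E^\nu=\mathbb C^n$, and $M^\nu(t^\nu)$ is symmetric. For large $\nu$, the map

$$s\mapsto M^\nu(s)-M^\nu(s)^T$$

has a kernel of dimension at most one. This kernel contains a vector $s$ with $M^\nu(s)=I$, because $I$ is in the span of the coefficients. Hence $M^\nu(t^\nu)\in\mathbb CI$. This contradiction proves (12).

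Now take generic real factors. We may also assume that the $A_J$ are linearly independent, as they are for the $D_j$. If some solution set is infinite, Proposition 3 gives nonzero real solutions $vv^T$ with $q(v)=t$, where $t_\emptyset=v^Tv>0$. By (12), $Q=-M(t)$ is a multiple of $I$.

For $L$, this forces the coefficient $t_\emptyset$ of $A_{[k]}$ in $M(t)$ to vanish, which is impossible. For $S$, it gives $Q=-t_\emptyset I$. Feasibility then makes $S(vv^T)$ positive definite, although its rank is at most $2^k<n$. ∎

*Proof of Theorem 8(b).* Put $u=e_1+\mathbf ie_2$. Call $w\in\mathbb C^n$ *free* if $u,\bar u,w,\bar w$ are independent. In any subspace of $u^\perp$ of dimension at least three, the free vectors form an open dense set. Indeed, the projection of this subspace onto the last $n-2$ coordinates has dimension at least two, so it contains a vector independent of its conjugate.

Write

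$$y_J=A_J^Tu,\qquad g_J=(A_J+A_J^T)u.$$

We construct positive stable matrices $A_1,\dots,A_k$ successively. After step $j$, the following will hold, with $J$ ranging over the subsets of $[j]$:

1. $u^TA_Ju=0$;
2. the $g_J$ are independent;
3. if $j<k$, the $y_J$ and $\bar y_J$ together are independent.

These statements hold for $j=0$. At step $j$, let

$$W=\{w:y_J^Tw=0\text{ for all }J\subseteq[j-1]\}.$$

This is a subspace of $u^\perp$ of dimension $n-2^{j-1}\ge3$. Choose a free $w\in W$, and let $\mathcal A_w$ be the affine space of real matrices $A_j$ with $A_ju=w$. Every member satisfies condition 1.

Only the first two columns of $A_j$ are fixed. By condition 3 at the preceding step, we can prescribe arbitrarily the last $n-2$ coordinates of all the vectors $A_j^Ty_J$, $J\subseteq[j-1]$. Now

$$y_{J\cup\{j\}}=A_j^Ty_J,\qquad g_{J\cup\{j\}}=A_Jw+A_j^Ty_J.$$

All gradients lie in $u^\perp$, and $g_\emptyset=2u$. The span of the earlier $y_J,\bar y_J$ contains $e_1$ and $e_2$. It follows that conditions 2 and 3 hold generically on $\mathcal A_w$.

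The space $\mathcal A_w$ contains a positive stable matrix. To obtain one, put $A_jw=2w-u$, and let $A_j$ be the identity on a real complement of $\operatorname{span}(u,\bar u,w,\bar w)$. All its eigenvalues equal one. Since stability is an open condition, the step can be completed.

At the last step we make two further choices. For $j=k$ we have

$$\varphi(u)=2\eta^Tw,\qquad \eta=\sum_{J\subseteq[k-1]}h_{[k-1]\setminus J}(u)\,\bar y_J.$$

Since $h_\emptyset(u)=2$, condition 3 shows that $\eta$ is not in the span of the $y_J$, $J\subseteq[k-1]$. Thus $\eta^Tw$ does not vanish identically on $W$. We choose the free vector $w$, and multiply it by a complex scalar, so that $\varphi(u)<0$.

Next, surjectivity of the differential of $(q,\operatorname{Im}\varphi)$ at $u$ holds generically on $\mathcal A_w$, provided it holds for one member. Choose a free vector $z$ orthogonal to all $g_J$ with $J\subseteq[k-1]$. Since $2^k\le n-2$, we can choose $A_k\in\mathcal A_w$ so that all $2^k$ gradients are independent and lie in $\{u,z\}^\perp$. Then $dq$ is surjective and $dq(z)=0$.

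Add to $A_k$ a small real matrix $\Delta$ with $\Delta u=0$ and $\Delta z=\xi\in W$. This preserves both properties and changes $d\varphi(z)$ by $2\eta^T\xi$. A suitable $\xi$ makes $\operatorname{Im}d\varphi(z)\ne0$, as required.

We can therefore choose $A_k$ positive stable with $u$ a regular witness. All nearby tuples are positive stable and have regular witnesses, and the generic ones are nondegenerate by Lemma 9(i). This proves the assertion for $L$.

Fix one of these tuples. For small $\tau>0$, the matrices $I-\tau A_j$ are Schur stable. By (11), their Stein composite is nondegenerate and has a regular witness. These properties persist under small changes of the factors. ∎

Combining Theorem 8 with the solvability theorems [4, Theorems 9 and 10] gives the following.

**Corollary 10.** *Let $n\ge2$ and $k\ge1$. The following are equivalent:*

(a) *For almost every $k$-tuple of positive stable matrices, SOL$(L_{A_1}\circ\cdots\circ L_{A_k},Q)$ is nonempty and finite for all $Q$.*

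(b) *For almost every $k$-tuple of Schur stable matrices, SOL$(S_{A_1}\circ\cdots\circ S_{A_k},Q)$ is nonempty and finite for all $Q$.*

(c) $k\ge\log_2(n-1)$.

## 6. The Lyapunov transformation of a symmetric matrix

On the basis of two examples of order two, Gowda and Song [4, section 3] suggested that $L_A$ has the F-property whenever $A$ is symmetric, $0\notin\sigma(A)+\sigma(A)$, and the negative eigenvalues of $A$ are simple. Theorem 5 with $r=2$ indicates that order two is special. The suggestion does fail in order three.

**Example 1.** Let $A=-\operatorname{diag}(1,2,3)$ and $Q=2I-A$. Every unit vector $v$ with $v_1^2=v_3^2$ satisfies $v^TAv=-2$. The matrix $L_A(vv^T)+Q$ then annihilates $v$, and its quadratic form on $v^\perp$ is the positive definite form of $Q$. Thus SOL$(L_A,Q)$ is infinite.

**Theorem 11.** *Let $A\in\mathcal S^3$ have eigenvalues $a_1<a_2<a_3$. Then $L_A$ has the F-property if and only if*

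$$0\notin\sigma(A)+\sigma(A),\qquad a_2>0,\qquad a_1+a_3>0.$$

*Proof.* We may take $A$ diagonal. The first condition is necessary by [4, Theorems 4 and 7], so assume it. We use (4) with $B_1=A$, $B_2=I$, $c_{12}=c_{21}=1$, and $c_{11}=c_{22}=0$.

If $a_2<0$, choose a real unit vector $x\in\operatorname{span}(e_1,e_3)$ with $x^TAx=a_2$. Proposition 4 applies to $u=x+\mathbf ie_2$, for which $\varphi(u)=8a_2$.

If $a_1+a_3<0$, take $\tau$ slightly larger than $a_1$ and $Q=-(A+\tau I)$. There are infinitely many unit vectors $v$ with $v^TAv=\tau$, all close to $\pm e_1$. For each of them, $L_A(vv^T)+Q$ annihilates $v$ and is positive definite on $v^\perp$. This proves necessity.

For sufficiency, we first verify the G-property. A degenerate direction satisfies $X^2A=-XAX$. Hence $X^2$ commutes with $A$ and is diagonal. Its range is invariant under $A$ and $X$, and on this range $X$ is invertible and $AX=-XA$. The spectral assumption therefore forces $X^2=0$.

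Thus $X=vv^T$ with $v^Tv=0$. No eigenvector of $A$ has this property, so $v$ and $Av$ are independent and $L_A(X)$ has rank two.

If a solution set is infinite, Proposition 3 gives $s>0$, $\tau\in\mathbb R$, and infinitely many solutions $svv^T$ with $\|v\|=1$ and $v^TAv=\tau$. On the span $E$ of these vectors, $Q=-s(A+\tau I)$. Feasibility implies

$$w^TAw+\tau\le0\qquad\text{for all unit } w\in E\cap v^\perp. \tag{14}$$

If $\dim E=2$, the compression of $A$ to $E$ is $\tau I$. Interlacing gives $\tau=a_2>0$, contradicting (14).

If $\dim E=3$, taking $w\in\operatorname{span}(e_2,e_3)$ in (14) gives $\tau<0$. Write $v=\alpha x+\beta e_2$, where $x$ is a unit vector in $\operatorname{span}(e_1,e_3)$. Since $\tau$ is a convex combination of $x^TAx$ and $a_2>0$, we have $x^TAx\le\tau$. Let $w$ be a unit vector in the same plane, orthogonal to $x$. Then

$$w^TAw+\tau\ge w^TAw+x^TAx=a_1+a_3>0,$$

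again contradicting (14). ∎

**Remarks.** Above the thresholds, our theorems give failure of the F-property on an open set, not almost everywhere. For example, if $A+A^T$ is positive definite, then $L_A$ is strongly monotone and every solution set is a singleton, in any order. We do not obtain a classification of all symmetric matrices $A$ of order $n\ge4$ for which $L_A$ has the F-property.

## Appendix A

Here we prove Lemma 9. Given a degenerate direction $X$ of rank $\rho$, put

$$Z_0=X,\qquad Z_{j+1}=L_{A_{k-j}}(Z_j)\quad(0\le j<k),$$

so that $Z_k=L(X)$. Define subspaces

$$R_k=\operatorname{range}X,\qquad R_j=R_{j+1}\cap\ker Z_j.$$

Then $Z_jR_j=0$ for $0\le j\le k$, and $R_0\perp R_k$. Write

$$m_j=\dim R_j,\qquad \Delta_j=m_{j+1}-m_j,\qquad \rho_j=\operatorname{rank}Z_j,\qquad a_j=\rho_j-\Delta_j.$$

We fix these integers, and the integers $s_j$ introduced below, and bound the excess of the configurations $(X,R_0,\dots,R_k)$.

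**Dimension of the configurations.** Choose first the isotropic subspace $R_0$, then $R_k/R_0$ in $R_0^\perp/R_0$, then the intermediate subspaces, and finally $X$. The resulting family has dimension

$$d(\rho)-\frac{m_0(m_0+1)}2+\sum_{j<k}(m_j-m_0)\Delta_j. \tag{15}$$

**Conditions on the factors.** We choose the factors in the order $A_k,\dots,A_1$. Given $Z_j$, the linear map $A_{k-j}\mapsto Z_{j+1}$ is onto the space of symmetric bilinear forms vanishing on $\ker Z_j\times\ker Z_j$. This space has dimension $d(\rho_j)$.

The condition $Z_{j+1}R_{j+1}=0$ says that the form descends to $\mathbb C^n/R_{j+1}$. In this quotient, the image of $\ker Z_j$ has codimension $a_j$; in particular $a_j\ge0$. The admissible forms thus have matrices

$$\begin{pmatrix}P&G^T\\G&0\end{pmatrix},$$

where $P$ is an arbitrary symmetric matrix of order $a_j$ and $G$ is an arbitrary $(n-m_{j+1}-a_j)\times a_j$ matrix. They form a subspace of codimension

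$$d(\rho_j)-d(a_j)+a_jm_{j+1}=d(m_{j+1})-d(m_j)+m_j\rho_j. \tag{16}$$

Prescribing $s_j=\operatorname{rank}G$ adds codimension

$$\gamma_j=(a_j-s_j)(n-m_{j+1}-a_j-s_j)\ge0. \tag{17}$$

Also, $\rho_{j+1}\ge2s_j$.

**The excess.** Subtracting (16) and (17), for all $j$, from (15) gives

$$e=m_0(n-\rho)-\sum_{j<k}m_ja_j-\sum_{j<k}\gamma_j\le m_0T-\sum_{j<k}\gamma_j,$$

where

$$T=n-\rho-\sum_{j<k}a_j.$$

For generic factors, only configurations with $e>0$ occur. These have $m_0\ge1$ and $T\ge1$. The first inequality says that the range and kernel of $X$ intersect nontrivially. This is impossible for a real symmetric matrix, which proves (i).

For $j\le k-2$, we have $a_{j+1}\ge2s_j-(\rho-m_{j+1})$. Hence

$$T\le n-\rho-a_j-a_{j+1}\le n-m_{j+1}-a_j-s_j.$$

With $D=\sum_{j\le k-2}(a_j-s_j)$, it follows that

$$0<e\le T(m_0-D)-\gamma_{k-1}. \tag{18}$$

Thus $m_0-D\ge1$.

Put $\beta_j=a_j-(\rho-m_{j+1})$. Then $\beta_0=m_0$ and, for $j\le k-2$,

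$$\beta_{j+1}=\rho_{j+1}-(\rho-m_{j+1})\ge2\big(\beta_j-(a_j-s_j)\big).$$

Consequently $a_j\ge\beta_j\ge2^j(m_0-D)\ge2^j$, and

$$1\le T\le n-\rho-(2^k-1)\le n-2^k.$$

This is impossible when $n\le2^k$, which proves (ii).

If $n=2^k+1$, equality holds throughout. Then $T=\rho=m_0=1$, $D=0$, and $a_j=2^j$. By (18), $\gamma_{k-1}=0$. The last matrix $G$ is square of order $2^{k-1}$, so it is nonsingular. Therefore $L(X)=Z_k$ has rank $2^k=n-1$, which proves (iii). ∎

## References

[1] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[2] M. S. Gowda and T. Parthasarathy, *Complementarity forms of theorems of Lyapunov and Stein, and related results*, Linear Algebra Appl., 320 (2000), pp. 131–144.

[3] M. S. Gowda and Y. Song, *On semidefinite linear complementarity problems*, Math. Program., 88 (2000), pp. 575–587.

[4] M. S. Gowda and Y. Song, *Some new results for the semidefinite linear complementarity problem*, SIAM J. Matrix Anal. Appl., 24 (2002), pp. 25–39.

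[5] J. Harris, *Algebraic Geometry: A First Course*, Springer, New York, 1992.

[6] R. Hartshorne, *Algebraic Geometry*, Springer, New York, 1977.

[7] M. Malik and S. R. Mohan, *Cone complementarity problems with finite solution sets*, Oper. Res. Lett., 34 (2006), pp. 121–126.

[8] K. G. Murty, *On the number of solutions to the complementarity problem and spanning properties of complementary cones*, Linear Algebra Appl., 5 (1972), pp. 65–108.

[9] K. S. Narendra and J. Balakrishnan, *A common Lyapunov function for stable LTI systems with commuting A-matrices*, IEEE Trans. Automat. Control, 39 (1994), pp. 2469–2471.

[10] J. Nie, K. Ranestad, and B. Sturmfels, *The algebraic degree of semidefinite programming*, Math. Program., 122 (2010), pp. 379–405.
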